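\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\calH}{\mathcal H}
\newcommand{\calF}{\mathcal F}
\newcommand{\calX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prev}{\mathsf{Preview}}
\newcommand{\Real}{\mathsf{Real}}
\newcommand{\PROD}{\ensuremath{\mathsf{PROD}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Online Classification with a Preview:\\
The Price of Late Labels and Rare Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-3em}

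\begin{abstract}
In the preview model of Livni and Singla, a learner sees a random $p$-fraction of an adversarial labeled sequence of length $T$ and then predicts the rest in order. They showed that the optimal regret at VC dimension $d\le pT$ is $\Theta(d/p+\sqrt{dT})$. Their learner receives each label immediately and may change its classifier in every round. We prove lower bounds that show how far these two requirements can be relaxed.

\smallskip

When labels arrive $\tau$ rounds late, we determine the optimal regret up to universal constants, for every $\tau$. For example, at $p=\sqrt{d/T}$ and $\tau\le1/p$ it is $\Theta(\sqrt{dT}\log(e+\tau))$. Here no unbounded delay is free, but the classical factor $\sqrt\tau$ shrinks to $\log\tau$. When labels are immediate but the classifier may change only $S\le pT$ times, we prove a lower bound of order $\sqrt{dT}+d\sqrt{T/(p(S+d))}$. This is tight for classes of size $2^d$, and tight up to one logarithm for VC classes.
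\end{abstract}

{\small\tableofcontents}
\newpage

\section{Introduction}

Statistical and adversarial learning respond very differently to late feedback. With i.i.d.\ examples, an old label is as useful as a new one, and a delay only adds a term to the regret \cite{JGS13}. With adversarial examples, the delay multiplies the regret. If labels arrive $\tau$ rounds late, the adversary can repeat each random label $\tau$ times, and the regret against two constant experts rises from $\sqrt T$ to $\sqrt{T\tau}$ \cite{WO02}. Adversarial learners must also update often: with $S\le\sqrt T$ changes of expert, the regret is of order $T/S$, up to logarithms \cite{AT18}.

Livni and Singla \cite{LS26} recently showed that a random sample of the future removes another difference between the two settings, namely the gap between VC and Littlestone dimension. We ask to what extent it also removes the need for prompt labels and frequent updates.

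\paragraph{The Preview Model with Delay.}
Let $\calH\subseteq\{\pm1\}^{\calX}$ have VC dimension $d$. An adversary commits to $T$ labeled examples. The learner is shown $pT$ of them, chosen uniformly at random, with their positions. It then predicts the other labels in order. Its \emph{regret} is its expected number of mistakes minus that of $h^\star$ on the same rounds, where $h^\star\in\calH$ is optimal for the whole sequence. The learner has \emph{delay $\tau$} if the label of an unpreviewed round $s$ can first be used in round $s+\tau$. The model of \cite{LS26} is the case $\tau=1$.

Throughout, $0<p\le1/10$ and $1\le d\le pT$. In this range, \cite[Theorem~1.1]{LS26} states that the optimal regret for $\tau=1$, in the worst case over classes of VC dimension at most $d$, is
\begin{equation}\label{eq:LS}
        \Theta\big(d/p+\sqrt{dT}\big).
\end{equation}
For $d>pT$ it is already $\Theta(T)$. At the other extreme, empirical risk minimization (ERM) on the preview uses no online labels, never changes its classifier, and has regret $O(\sqrt{dT/p})$.

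To see what is at stake between the extremes, take $d=1$, $p=T^{-1/2}$ and $\tau=\sqrt T$. ERM gives $T^{3/4}$, and so does paying the usual factor $\sqrt\tau$ on top of \eqref{eq:LS}. The lower bound in \eqref{eq:LS} is only $\sqrt T$. We will see that the truth is $\Theta(\sqrt T\log T)$.

\subsection{Our Results}

Our main theorem gives the cost of every delay. Below, $c,C>0$ denote universal constants.

\begin{theorem}[Sharp bound under delay]\label{thm:delay}
For an integer $\tau\ge1$, let
\[
\Phi=\sqrt{dT}+
\begin{cases}
\dfrac dp\,\log\Big(e+\dfrac{p^2T\tau}{d}\Big) & \text{if }\tau\le 1/p,\\[2ex]
d\sqrt{\dfrac\tau p}\,\log\Big(e+\dfrac{T}{d\tau}\Big) & \text{if }1/p<\tau\le T/d,\\[2ex]
\sqrt{dT/p} & \text{if }\tau>T/d.
\end{cases}
\]
There is a class of VC dimension at most $d$ for which every randomized learner with delay $\tau$ has regret at least $c\Phi$ on some sequence. Conversely, every class of VC dimension at most $d$ has an improper randomized learner with delay $\tau$ and regret at most $C\Phi$ on all sequences.
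\end{theorem}

The theorem says exactly how much delay the rate \eqref{eq:LS} can absorb. The answer depends on how $p$ compares with the saturation point $\sqrt{d/T}$, where the two terms of \eqref{eq:LS} meet.
\begin{itemize}
\item If $d/T\ll p\le\sqrt{d/T}$, the rate survives if and only if $\tau=O(d/(p^2T))$.
\item In particular, at $p=\sqrt{d/T}$ only bounded delays are free. The regret there is $\Theta(\sqrt{dT}\log(e+\tau))$ for all $\tau\le1/p$.
\item If $p\ge\sqrt{d/T}\log T$, the rate survives if and only if $\tau=O\big(pT/(d\log^2(1/p))\big)$.
\end{itemize}
So preview examples beyond the saturation point, which do not improve \eqref{eq:LS}, buy tolerance to delay. The labels of the preview also acquire a role. The binary learner of \cite{LS26} does not read them, but under a delay $\tau\le T/d$ a learner without them has regret $\Omega(\sqrt{dT\tau})$; see Remark~\ref{rem:unlabeled}.

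Our second result concerns the original model, with immediate labels. Say that a learner makes at most $S$ \emph{switches} if it predicts with a possibly improper, randomized classifier on $\calX$, which it replaces at most $S$ times on every run. It may choose the replacement times adaptively. The classifier is given the instance but not the round number.

\begin{theorem}[Limited switching]\label{thm:switch}
Let $0\le S\le pT$. For the class of all binary functions on $d$ points, every learner with at most $S$ switches has regret at least
\[
        c\left(\sqrt{dT}+d\sqrt{\frac{T}{p(S+d)}}\right)
\]
on some sequence. This rate is attainable, up to a constant, for every class of at most $2^d$ hypotheses. With the second term multiplied by $\log(e+pT/d)$, it is attainable for every class of VC dimension at most $d$.
\end{theorem}

Thus $O(d)$ switches give no improvement in order over ERM, and the rate \eqref{eq:LS} requires $S+d=\Omega(\min\{pT,d/p\})$. For $S\ge d$, the new term is of the order of the geometric mean of the preview cost $d/p$ and the classical switching cost $dT/S$.

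\subsection{Our Techniques}

\paragraph{Why repeated labels are no longer hard.}
Consider, informally, two constant experts. Cut time into blocks of length $\tau$, and let $Y_b$ be the sum of the labels in block $b$. A gradient method that updates once per block has regret about $1/\eta+\eta\sum_bY_b^2$. Now add to each prediction $\eta/p$ times the sum of the previewed labels in its block. This earns about $\eta(Y_b^2-\tau)$ in expectation, and leaves regret $1/\eta+\eta T$. The sampling noise in the correction is of order at most one if $1/\eta\ge\max\{1/p,\sqrt{\tau/p}\}$. So the correlations that make delay costly also make the preview profitable, even when most blocks contain no preview example.

\paragraph{Hiding a path in noise.}
The lower bound must prevent this profit. The construction for $d/p$ in \cite{LS26} presents one binary-search path for a threshold, and any previewed instance exposes the whole path above it. We instead present the entire search tree, level by level. Labels off the path are fair coins, from which nothing can be earned. Labels on the path carry a weak signal. A second-moment argument shows that the preview of a whole subtree says little about the turn taken at its root. The learner therefore pays again at each level, which produces the logarithm.

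\paragraph{Matching the lower bound.}
For many experts, a noisy estimate of the missing labels does not give an unbiased estimate of the exponential weights. We use an update that is linear in each previewed example. A submartingale argument shows that its final iterate earns, in expectation, at least the increment of an exponential-weights potential with a second-order penalty (Lemma~\ref{lem:block}). We then combine this rule with the one-inclusion hierarchy of \cite{LS26}, passing over the intermediate scales in a single step.

\subsection{Discussion}

All bounds are information-theoretic, and our learners know $d,p,T$ and $\tau$ or $S$. The lower bounds place no restriction on computation. Theorem~\ref{thm:delay} is sharp up to constants in all four parameters. In Theorem~\ref{thm:switch}, we do not know whether general VC classes need the logarithm. The tree construction does not decide this, because a learner with immediate labels can spend its switches on the hidden path.

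\subsection{Further Related Work}

The closest work is \cite{LS26}. We take from it the model, the use of one-inclusion completions at several scales, and the coupling behind Lemma~\ref{lem:coupling}. Repeated labels and interleaved learners go back to Weinberger and Ordentlich \cite{WO02}. Delay under a random arrival order is studied in \cite{BCC25}. Flaspohler et al.~\cite{FOC21} reduce the cost of delay using hints for the missing losses. For two experts and $\tau\ge1/p$, the preview gives hints with error $\sqrt{\tau/p}$. Their bound then has order $\sqrt T(\tau/p)^{1/4}$, which is again $T^{3/4}$ in the example above. Altschuler and Talwar \cite{AT18} treat switching budgets without a preview.

Arias-Castro, Cand\`es, Helgason and Zeitouni \cite{ACHZ08} showed that a weakly marked path in a tree of noise is hard to detect. Our calculation with two independent paths follows their second-moment method. The update in Lemma~\ref{lem:block} is the centered form of \PROD{} \cite{CMS07,GSE14}, and its guarantee is similar in spirit to the bounds on regret to the average in \cite{EKMW08}. Learning from a random subset of rounds is the idea of label-efficient prediction \cite{CLS05}. Nested expert algorithms were used for chaining in \cite{CGGG17}, and negative terms are used to combine layers of learners in, for example, \cite{CLW21}.

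\section{Model and Preliminaries}

The adversary fixes $(x_1,y_1),\ldots,(x_T,y_T)\in\calX\times\{\pm1\}$. For $I\subseteq[T]$, let $L_I(h)$ count the mistakes of $h$ on $I$, and fix a minimizer $h^\star$ of $L_{[T]}$ over $\calH$. The set $\Prev$ is a uniform subset of $[T]$ of integer size $m=pT$, and $\Real$ is its complement. In round $t\in\Real$ the learner knows the previewed indices and examples, the instances $x_s$ for $s\le t$, and the labels $y_s$ for $s\le t-\tau$.

We describe a randomized prediction by its mean $r_t\in[-1,1]$, and a randomized classifier by a map $\calX\to[-1,1]$. We call $y_tr_t$ the \emph{gain}. The regret is
\[
        \frac12\,\E\sum_{t\in\Real}y_t\big(h^\star(x_t)-r_t\big).
\]
Each index is real with probability $1-p$. So for every fixed sequence and every $h\in\calH$,
\begin{equation}\label{eq:comparator}
        \E\sum_{t\in\Real}y_th^\star(x_t)\ge(1-p)\sum_{t=1}^Ty_th(x_t).
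\end{equation}
Logarithms are natural unless a base is shown, and functions of vectors act coordinatewise. Set
\[
\Delta=\max\Big\{\frac1p,\sqrt{\frac\tau p}\Big\},\quad
\omega=\min\Big\{\tau,\frac1p\Big\},\quad
n^\star=\frac{\Delta^2}{\omega}=\max\Big\{\tau,\frac1{p^2\tau}\Big\},\quad
\Lambda=\log\Big(e+\frac{T}{dn^\star}\Big).
\]
Note that $n^\star\ge1/p$, and that $\Phi=\sqrt{dT}+d\Delta\Lambda$ whenever $\tau\le T/d$.

\subsection{Expert Advice and Uniform Convergence}

\begin{lemma}[\cite{CMS07}]\label{lem:prod}
Let $0<\beta\le1/2$. Given gain vectors $g_t\in[-1,1]^N$, the algorithm \PROD{} chooses distributions $q_t$ on $[N]$, each depending only on the earlier vectors, such that for every $i$,
\[
        \sum_t\ip{q_t}{g_t}\ge\sum_t\big(g_t(i)-\beta g_t(i)^2\big)-\frac{\log N}{\beta}.
\]
\end{lemma}

We also use Dudley's bound \cite{Dud78}. If $\mathcal A\subseteq\{\pm1\}^n$ has VC dimension at most $v$ and the $\zeta_i$ are independent uniform signs, then
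\begin{equation}\label{eq:rad}
        \E\max_{a\in\mathcal A}\sum_{i=1}^n\zeta_ia_i\le C\sqrt{vn}.
\end{equation}
Symmetrization and Hoeffding's comparison of sampling with and without replacement \cite{Hoe63} give the standard consequence $\E\sup_h|L_{[T]}(h)-L_{\Prev}(h)/p|=O(\sqrt{dT/p})$. Since
\[
L_{\Real}=\tfrac{1-p}{p}L_{\Prev}+\big(L_{[T]}-L_{\Prev}/p\big),
\]
ERM on the preview has regret $O(\sqrt{dT/p})$.

\subsection{One-Inclusion Completions}

\begin{lemma}[\cite{HLW94}]\label{lem:oig}
Let $\calH$ have VC dimension at most $d$. There are classifiers $Q_I^h:\calX\to\{\pm1\}$, depending only on the labeled sample $((x_i,h(x_i)))_{i\in I}$, such that for all $I\subseteq[T]$ and $h\in\calH$,
\[
        \big|\{t\in I: Q^h_{I\setminus\{t\}}(x_t)\ne h(x_t)\}\big|\le2d.
\]
\end{lemma}

Write $Q_I(\calH)=\{Q_I^h:h\in\calH\}$. A \emph{Bernoulli sample of rate $\pi$} is a subset of $[T]$ containing each index independently with probability $\pi$.

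\begin{corollary}\label{cor:oig}
If $I$ is a Bernoulli sample of rate $1/n$ and $h\in\calH$ is fixed, then
\[
\E\big|\{t\notin I:Q_I^h(x_t)\ne h(x_t)\}\big|\le2dn,
\qquad
\E\log|Q_I(\calH)|\le2d\log\Big(e+\frac T{dn}\Big).
\]
\end{corollary}

\begin{proof}
The event $Q^h_{I\setminus\{t\}}(x_t)\ne h(x_t)$ is independent of whether $t\in I$. So the first expectation is $n-1$ times the expectation of the count in Lemma~\ref{lem:oig}. For the second, apply Jensen's inequality to the Sauer--Shelah bound $\log|Q_I(\calH)|\le d\log(e+e|I|/d)$.
\end{proof}

\subsection{Independent Samples from the Preview}

\begin{lemma}\label{lem:coupling}
Let $M$ be the union of finitely many independent Bernoulli samples whose rates sum to at most $p/2$. Suppose that a learner with delay $\tau$, shown these samples in place of the preview, satisfies $\E\sum_{t\notin M}y_t(h^\star(x_t)-r_t)\le R$ on all sequences, where $R\ge0$. Then a learner with delay $\tau$ in the preview model has regret $O(R+\sqrt T+1/p)$. The reduction preserves any bound on the number of switches.
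\end{lemma}

\begin{proof}
Draw the samples first. If $|M|\le m$, let $\Prev$ be a uniform $m$-set containing $M$. Otherwise let it be an independent uniform $m$-set. By symmetry, $\Prev$ is uniform. The new learner draws the samples from their conditional law given $\Prev$. It simulates the old learner if $|M|\le m$, and predicts a constant otherwise. By Chebyshev's inequality, $\bbP\{|M|>m\}\le2/m$.

Let $Z=\sum_{t\notin M}y_t(h^\star(x_t)-r_t)$ for the old learner, so that $|Z|\le2T$. Condition on the samples and on that learner's randomness, with $|M|\le m$. Each $t\notin M$ is then real with probability $w=(T-m)/(T-|M|)$. The constant $\bar w=(T-m)/(T-\E|M|)\le1$ satisfies $|w-\bar w|\le2\big||M|-\E|M|\big|/T$. Hence twice the regret is at most
\[
\bar w\,\E Z+4\,\E\big||M|-\E|M|\big|+4T\,\bbP\{|M|>m\}\le R+4\sqrt m+8/p.\qedhere
\]
\end{proof}

\section{Delayed Labels}

This section proves Theorem~\ref{thm:delay}. Sections~\ref{sec:experts} and~\ref{sec:chain} build the learner, and Section~\ref{sec:upper} chooses its parameters. The lower bound is in Section~\ref{sec:lower} and can be read on its own.

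\subsection{Aggregating Experts under Delay}\label{sec:experts}

We start with a single block of rounds.

\begin{lemma}[One block]\label{lem:block}
Fix a set $U$ of at most $\tau$ indices, vectors $g_t\in[-1,1]^N$ for $t\in U$, and a distribution $q_0$ on $[N]$ with full support. Let $J$ be a Bernoulli sample of rate $\pi\le1/2$. Let $0<\beta\le\min\{\pi,\sqrt{\pi/\tau}\}$ and $\eta=\beta/6$. There is a randomized rule which, from $q_0$ and $(g_t)_{t\in U\cap J}$, computes a distribution $q$ such that
\begin{equation}\label{eq:block}
\E\sum_{t\in U\setminus J}\ip q{g_t}
\ \ge\
\frac1\eta\log\Big\langle q_0,\ \exp\Big(\eta(1-\pi)\sum_{t\in U}(g_t-\beta g_t^2)\Big)\Big\rangle .
\end{equation}
\end{lemma}

\begin{proof}
Put $a=-\log(1-\pi)\ge\pi$ and $\eps=\eta/a\le1/6$. Give each $t\in U$ an independent rate-one exponential clock that rings once. We may identify $U\cap J$ with the clocks that ring by time $a$; given $J$, the rule samples their ringing times itself. For $s\in[0,a]$, define
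\[
        \lambda=\eps(a-s),\qquad \kappa=e^{s-a},\qquad u_t=\kappa(g_t-6\lambda g_t^2).
\]
Since $6\lambda\le\beta\le1/2$, we have $|u_t|\le\frac32\kappa|g_t|\le\frac32$. Start from $q=q_0$. When clock $t$ rings at a time $s\le a$, update
\[
        q(i)\ \leftarrow\ q(i)\big(1+\eps(u_t(i)-\ip q{u_t})\big).
\]
Each factor is at least $1/2$, and the total mass is unchanged. The output is $q$ at time $a$.

For the analysis, let $U_s$ be the set of clocks that have not rung by time $s$, and define
\[
W=\sum_{t\in U_s}u_t,\qquad
F_s=\frac1\lambda\log\ip q{e^{\lambda W}},\qquad
\rho(i)=\frac{q(i)e^{\lambda W(i)}}{\ip q{e^{\lambda W}}}.
\]
The formula for $F_s$ extends smoothly to $\lambda=0$, where it equals $\ip qW$. So $F_0$ is the right side of \eqref{eq:block} and $\E F_a$ is the left side. We show that $F_s$ has nonnegative drift.

The partial derivative of $F_s$ in $\lambda$ is $\KL(\rho\|q)/\lambda^2$, and its gradient in $W$ is $\rho$. Also $du_t/ds=u_t+6\eps\kappa g_t^2$. Thus, between rings,
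\begin{equation}\label{eq:flow}
\frac{dF_s}{ds}=-\frac{\eps}{\lambda^2}\KL(\rho\|q)+\ip\rho W+6\eps\kappa\sum_{t\in U_s}\ip\rho{g_t^2}.
\end{equation}
Now suppose clock $t\in U_s$ rings. Let $z_t=\eps\ip{\rho-q}{u_t}\in[-\frac12,\frac12]$, and define the distribution
\[
\rho'(i)=\rho(i)\,\frac{1+\eps(u_t(i)-\ip q{u_t})}{1+z_t},
\qquad\text{for which}\qquad
\ip{\rho'}{u_t}=\ip\rho{u_t}+\frac{\eps\operatorname{Var}_\rho(u_t)}{1+z_t}.
\]
The ring updates $q$ and removes $u_t$ from $W$. This multiplies $\ip q{e^{\lambda W}}$ by $(1+z_t)\ip{\rho'}{e^{-\lambda u_t}}$. By Jensen's inequality and $\log(1+z)\ge z-z^2$ for $z\ge-\frac12$, the jump of $F_s$ is at least
\begin{equation}\label{eq:jump}
        \frac{z_t-z_t^2}{\lambda}-\ip\rho{u_t}-2\eps\ip\rho{u_t^2}.
\end{equation}
By the definition of $\rho$ and by Pinsker's inequality, respectively,
\[
\sum_{t\in U_s}z_t=\eps\ip{\rho-q}W=\frac\eps\lambda\big(\KL(\rho\|q)+\KL(q\|\rho)\big),
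\qquad
z_t^2\le\frac92\eps^2\,\KL(q\|\rho).
\]
Each remaining clock rings at rate one. Add \eqref{eq:flow} to the sum of \eqref{eq:jump} over $t\in U_s$, and use $2u_t^2\le6\kappa g_t^2$. The drift is at least
\[
        \frac{\eps}{\lambda^2}\,\KL(q\|\rho)\Big(1-\frac92\eps\lambda\tau\Big).
\]
This is nonnegative, because $\eps\lambda\tau\le\eta^2\tau/\pi\le1/36$. The process is bounded, has at most $\tau$ jumps, and is smooth between them. Dynkin's formula therefore gives $\E F_a\ge F_0$.
\end{proof}

Cut $[T]$ into consecutive blocks $B_1,B_2,\ldots$ of length $\tau$, the last possibly shorter. Fix $U\subseteq[T]$ and gain vectors $(g_t)_{t\in U}$ in $[-1,1]^N$, and let $J$ be a Bernoulli sample of rate $\pi$. Call a rule for choosing distributions $(q_t)_{t\in U}$ \emph{admissible} if, for $t\in B_b$, the distribution $q_t$ depends only on $U$, $J$, private randomness, and the vectors $g_s$ with
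\[
        s\in B_1\cup\cdots\cup B_{b-2}\qquad\text{or}\qquad s\in J\cap(B_{b-1}\cup B_b).
\]

\begin{lemma}\label{lem:experts}
Let $\pi,\beta\in(0,1/2]$. In each of the two cases below, there is an admissible rule such that for every $i\in[N]$,
\begin{equation}\label{eq:experts}
\frac1{1-\pi}\,\E\sum_{t\in U\setminus J}\ip{q_t}{g_t}
\ \ge\ \sum_{t\in U}\big(g_t(i)-\beta g_t(i)^2\big)-\frac{\Gamma\log N}\beta .
\end{equation}
\begin{enumerate}
\item[(a)] If $\beta\le\min\{\pi,\sqrt{\pi/\tau}\}$, one can take $\Gamma=24$, with $q_t$ constant on each block.
\item[(b)] For all $\pi$ and $\beta$, one can take $\Gamma=\min\{2\tau,1/\pi\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $\eta=\beta/6$ and $G_b=(1-\pi)\sum_{t\in U\cap B_b}(g_t-\beta g_t^2)$. In block $b$, apply Lemma~\ref{lem:block} with $q_0\propto\exp(\eta(G_{b-2}+G_{b-4}+\cdots))$. Over the blocks of one parity, the right sides of \eqref{eq:block} telescope to
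\[
\frac1\eta\log\Big(\frac1N\sum_{j=1}^Ne^{\eta\sum_bG_b(j)}\Big)\ \ge\ \sum_bG_b(i)-\frac{\log N}\eta.
\]
Add the two parities and divide by $1-\pi\ge1/2$.

For (b), we give two rules. In both, $q_t$ is independent of whether $t\in J$, so the left side of \eqref{eq:experts} equals $\E\sum_{t\in U}\ip{q_t}{g_t}$. The first runs a separate copy of \PROD{} on each residue class modulo $2\tau$. Lemma~\ref{lem:prod} gives $\Gamma=2\tau$. The second lets $q_t$ be the distribution of \PROD{} after it has read the vectors $g_s$ with $s\in U\cap J$ and $s<t$. Apply Lemma~\ref{lem:prod} on $U\cap J$, take expectations and divide by $\pi$. This gives $\Gamma=1/\pi$.
\end{proof}

\subsection{The Chained Learner}\label{sec:chain}

The learner has levels $k=1,\ldots,K$. Level $k$ has parameters $n_k,\pi_k,\beta_k$, and uses one of the rules of Lemma~\ref{lem:experts}, with constant $\Gamma_k$. Put $n_0=T/d$ and $\alpha_k=2(\beta_1+\cdots+\beta_k)$, so that $\alpha_0=0$. We require
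\begin{equation}\label{eq:budget}
        \sum_{k=1}^K\Big(\frac1{n_k}+\pi_k\Big)\le\frac p2
        \qquad\text{and}\qquad \alpha_K\le1.
\end{equation}

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{The chained learner.}
\begin{enumerate}
\item Receive independent Bernoulli samples $I_k$ of rate $1/n_k$ and $J_k$ of rate $\pi_k$. Let $\calF_k=Q_{I_k}(\calH)$, and let $\calF_0$ consist of the constant classifier $f_0\equiv1$. Put $U_K=[T]\setminus\bigcup_kI_k$ and $U_{k-1}=U_k\setminus J_k$.
\item For $f\in\calF_K$ and $t\in U_K$, set $r^f_t=f(x_t)$.
\item For $k=K,\ldots,1$ and each $f\in\calF_{k-1}$, run a copy of the level-$k$ rule with $U=U_k$, $J=J_k$, experts $f'\in\calF_k$, and gains
\[
g_t(f')=\tfrac14\Big(y_t\big(r^{f'}_t-f(x_t)\big)-\alpha_{k-1}\big|r^{f'}_t-f(x_t)\big|\Big).
\]
For $t\in U_{k-1}$, set $r^f_t=\sum_{f'}q_t(f')\,r_t^{f'}$.
\item In round $t\in U_0$, predict $r_t=r_t^{f_0}$.
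\end{enumerate}
\end{minipage}}
\end{center}

Members of different levels are treated as distinct even if they agree as functions. The gains lie in $[-1,1]$ because $\alpha_{k-1}\le1$.

This learner has delay $\tau$. Indeed, $g_s$ is determined by the samples, the example $(x_s,y_s)$, and the weights of the deeper levels in round $s$. By admissibility and downward induction on $k$, all weights for block $b$ can be computed from the samples and the examples in $B_1\cup\cdots\cup B_{b-2}$. These are available when block $b$ starts.

\begin{lemma}\label{lem:chain}
The chained learner satisfies
\[
\E\sum_{t\in U_0}y_t\big(h^\star(x_t)-r_t\big)
\le Cd\left(n_K+\sum_{k=1}^K\Big[\alpha_k(n_{k-1}+n_k)+\frac{\Gamma_k}{\beta_k}\log\Big(e+\frac T{dn_k}\Big)\Big]\right).
\]
\end{lemma}

\begin{proof}
Let $f_k=Q^{h^\star}_{I_k}$ for $k\ge1$. For every $k\ge0$, the expected number of $t\in U_K$ with $f_k(x_t)\ne h^\star(x_t)$ is at most $2dn_k$. This is trivial for $k=0$ and follows from Corollary~\ref{cor:oig} otherwise. Let $w_k=\bbP\{t\in U_k\}\in[\frac12,1]$, which does not depend on $t$, and define
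\[
\Psi_k=\frac1{w_k}\,\E\sum_{t\in U_k}\Big(y_t\big(r_t^{f_k}-h^\star(x_t)\big)-\alpha_k\big|r_t^{f_k}-f_k(x_t)\big|\Big).
\]
The quantity to be bounded is $-w_0\Psi_0$, and $\Psi_K\ge-8dn_K$.

Consider the copy of the level-$k$ rule attached to $f_{k-1}$. By convexity of the absolute value, for $t\in U_{k-1}$,
\[
y_t\big(r_t^{f_{k-1}}-f_{k-1}(x_t)\big)-\alpha_{k-1}\big|r_t^{f_{k-1}}-f_{k-1}(x_t)\big|\ \ge\ 4\ip{q_t}{g_t}.
\]
For $t\in U_k$, let $e_t=|r_t^{f_k}-f_{k-1}(x_t)|\le2$. Then $4g_t(f_k)^2\le e_t^2\le2e_t$, and so
\[
4\big(g_t(f_k)-\beta_kg_t(f_k)^2\big)\ \ge\ y_t\big(r_t^{f_k}-f_{k-1}(x_t)\big)-\alpha_ke_t .
\]
Condition on $I_1,\ldots,I_K$ and on the samples and private randomness of levels $k+1,\ldots,K$. This fixes $U_k$, $f_{k-1}$, $f_k$ and the gain vectors, while $J_k$ remains a Bernoulli sample. Apply \eqref{eq:experts} with the expert $f_k$, multiply by $4$, and add the identity
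\[
\frac1{1-\pi_k}\,\E_{J_k}\sum_{t\in U_{k-1}}y_t\big(f_{k-1}(x_t)-h^\star(x_t)\big)=\sum_{t\in U_k}y_t\big(f_{k-1}(x_t)-h^\star(x_t)\big).
\]
Now take expectations. Using $w_{k-1}=(1-\pi_k)w_k$ and $e_t\le|r_t^{f_k}-f_k(x_t)|+|f_k(x_t)-f_{k-1}(x_t)|$, we obtain
\[
\Psi_{k-1}\ \ge\ \Psi_k-\frac1{w_k}\left(\alpha_k\,\E\sum_{t\in U_k}\big|f_k(x_t)-f_{k-1}(x_t)\big|+\frac{4\Gamma_k}{\beta_k}\,\E\log|\calF_k|\right).
\]
The first expectation is at most $4d(n_{k-1}+n_k)$, and Corollary~\ref{cor:oig} bounds the second. Summing over $k$ proves the lemma.
\end{proof}

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:delay}}\label{sec:upper}

For $\tau>T/d$, use ERM. Otherwise let $A=16$ and use the following levels, in order. There may be no coarse levels, or no fine levels.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lllll}
\toprule
Level & $n$ & $\beta$ & $\pi$ & Rule\\
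\midrule
coarse $k=1,2,\ldots$, while $n\ge A^2\Delta^2$ & $4^{-k}T/d$ & $n^{-1/2}$ & $p\Delta\beta$ & (a)\\
one middle level & $A^2n^\star$ & $1/(A\Delta)$ & $p\Delta\beta$ & (a)\\
fine $j=1,2,\ldots$, while $n\ge A^2/p$ & $4^{-j}A^2n^\star$ & $\sqrt{\omega/n}$ & $(2/3)^jp/A$ & (b)\\
\bottomrule
\end{tabular}
\end{center}

We first check the requirements. On the coarse and middle levels, $\beta\le1/(A\Delta)$. Since $p\Delta\ge1$ and $\tau\le p\Delta^2$, we get $\beta\le\pi$ and $\beta^2\tau\le\pi$, as rule (a) needs. On fine level $j$, we have $\beta=2^j\omega/(A\Delta)$ and $\beta\le\sqrt{\omega p}/A\le1/A$. Summing geometric series gives $\alpha_k\le6\beta_k\le1$ on all levels. The rates $\pi_k$ sum to at most $5p/A$, and the rates $1/n_k$ to at most $3p/A^2$. So \eqref{eq:budget} holds.

Next we bound the terms in Lemma~\ref{lem:chain}.
\begin{itemize}
\item Coarse level $k$ contributes $O(dk\sqrt{n_k})=O(k2^{-k}\sqrt{dT})$.
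\item The middle level and its predecessor, which may be level $0$, both have $n\le4A^2\Delta^2$. So the middle level contributes $O(d\Delta\Lambda)$.
\item Fine level $j$ has $\beta n=2^{-j}A\Delta$ and $\Gamma\le A(3/2)^j\omega$. It contributes $O\big((3/4)^jd\Delta(\Lambda+j)\big)$.
\item The last level has $n_K<4A^2/p$, so $dn_K=O(d\Delta)$.
\end{itemize}
The total is $O(\sqrt{dT}+d\Delta\Lambda)$. Since $U_0$ is the complement of the union of the samples, Lemma~\ref{lem:coupling} transfers this bound to the preview model.\qed

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:delay}}\label{sec:lower}

The main step is a lower bound of $\Omega(d\Delta\Lambda)$ when $T\ge dn^\star$. We use a random sequence that is independent of the preview. By averaging, it suffices to consider deterministic learners.

\paragraph{Parameters.}
Let $\delta=1/100$, and define
\[
(\nu,\theta,\gamma)=
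\begin{cases}
\big(1,\ 1,\ \sqrt{\delta/(p\tau)}\big) & \text{if }p\tau\ge\delta\quad\text{(long delay)},\\
\big(\lfloor\delta/(4p\tau)^2\rfloor,\ 4p\tau,\ 1\big) & \text{if }p\tau<\delta\quad\text{(short delay)}.
\end{cases}
\]
In both cases $\nu\ge1$ and $\theta,\gamma\in(0,1]$. With $u=p\tau\gamma^2$, we claim that
\begin{equation}\label{eq:params}
\nu\tau\le n^\star,\qquad
\nu\tau\theta\gamma\ge\delta\Delta/8,\qquad
(\cosh u+\theta^2\sinh u)^\nu\le e^\delta .
\end{equation}
For a long delay, $\nu\tau=\tau$, $\nu\tau\theta\gamma=\sqrt{\delta\tau/p}\ge\delta\Delta$, and $u=\delta$. For a short delay, $\nu\tau\le1/(p^2\tau)$ and $\nu\tau\theta\ge\delta\tau/(2\theta)=\delta\Delta/8$. Also $u=\theta/4<\delta$ gives $\cosh u+\theta^2\sinh u\le1+\theta^2$, and $\nu\theta^2\le\delta$. This proves \eqref{eq:params}.

\paragraph{The hard sequence.}
Let $\calX=[d]\times(0,1)$. For $\xi\in(0,1)^d$, let $h_\xi(i,x)=+1$ if $x\le\xi_i$, and $h_\xi(i,x)=-1$ otherwise. This class has VC dimension $d$. Put
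\[
        D=\Big\lfloor\log_2\Big(1+\frac T{dn^\star}\Big)\Big\rfloor=\Omega(\Lambda).
\]
For each $i\in[d]$, take the binary-search tree with $D$ levels. Level $j$ consists of the points $(i,a/2^j)$ with $a$ odd. Present the trees one after another, each level by level, and repeat every node for $\nu$ consecutive blocks of $\tau$ rounds. By \eqref{eq:params}, this takes at most $T$ rounds. Fill the remaining rounds with any fixed instance. The instance sequence is deterministic.

Draw $\xi$ uniformly. Call a node of tree $i$ \emph{active} if it lies on the search path for $\xi_i$, and write $\sigma_v=h_\xi(v)$. The signs along the paths are independent and uniform, and $\sigma_v$ determines which child of an active node $v$ is active. For each block $b$ of each active node $v$, independently draw a sign $\zeta_b$ with mean $\theta\sigma_v$, and set $\mu_t=\gamma\zeta_b$ on that block. In all other rounds set $\mu_t=0$. Given these choices, the labels $y_t$ are independent signs with means $\mu_t$. In particular,
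\begin{equation}\label{eq:planted}
        \E\sum_{t=1}^Ty_th_\xi(x_t)=dD\nu\tau\theta\gamma .
\end{equation}

\paragraph{A subtree looks like noise.}
Let $\E_0$ denote expectation when $\Prev$ has its usual law and all observed signs are independent and uniform. Let $Z$ be a set of rounds, and suppose $(\mu_t)_{t\in Z}$ has any law independent of $\Prev$. The previewed labels in $Z$ then have likelihood ratio $\mathcal L=\E_\mu\prod_{t\in Z\cap\Prev}(1+\mu_ty_t)$. Expand the product, and use orthogonality and $\bbP\{Z'\subseteq\Prev\}\le p^{|Z'|}$. With $\mu'$ an independent copy of $\mu$, this gives
\begin{equation}\label{eq:chi}
\E_0\mathcal L^2=\sum_{Z'\subseteq Z}\bbP\{Z'\subseteq\Prev\}\Big(\E\prod_{t\in Z'}\mu_t\Big)^2
\ \le\ \E\prod_{t\in Z}(1+p\mu_t\mu_t').
\end{equation}

\begin{lemma}\label{lem:tree}
Let $Z$ be the set of rounds in the subtree of a node $v$. Let $\mu,\mu'$ be independent copies of the mean sequence, each conditioned on $v$ being active. Then $\E\prod_{t\in Z}(1+p\mu_t\mu'_t)\le e^{3\delta}$.
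\end{lemma}

\begin{proof}
Write $V_j$ for this expectation when the subtree has $j$ levels, and put $V_0=1$. Condition on $\sigma_v$ and $\sigma_v'$. A block $b$ of $v$ contributes the factor $(1+p\gamma^2\zeta_b\zeta_b')^\tau\le e^{u\zeta_b\zeta_b'}$, whose mean is at most $\cosh u+\theta^2\sinh u$. These $\nu$ factors are independent of each other and of the descendants. By \eqref{eq:params}, their product has mean at most $e^\delta$.

If $\sigma_v=\sigma_v'$, the descendants contribute $V_{j-1}$. Otherwise no descendant is active in both copies, and they contribute $1$. Hence $V_j\le e^\delta(V_{j-1}+1)/2$. Since $e^\delta+e^{-2\delta}\le2$, induction gives $V_j\le e^{3\delta}$.
\end{proof}

\begin{lemma}\label{lem:advantage}
Let $b$ be a block of a node $v$. Let $r\in[-1,1]$ be any function of $\Prev$, the previewed labels, and the labels before block $b$. Then $\E[r\zeta_b\mid v\text{ is active}]\le\theta/2$.
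\end{lemma}

\begin{proof}
Condition throughout on $v$ being active, so that $\sigma_v$ is uniform. The labels outside the subtree of $v$ are independent of $\Prev$ and the variables of that subtree, so we may fix them. All rounds of strict descendants of $v$ come after block $b$.

Suppose an observation $O$, which includes $\Prev$, has likelihood ratios $\mathcal L_\pm$ given $\sigma_v=\pm1$, and that $\E_0\mathcal L_\pm^2\le e^{4\delta}$. By the triangle and Cauchy--Schwarz inequalities,
\begin{equation}\label{eq:posterior}
\E\big|\E[\sigma_v\mid O]\big|=\tfrac12\E_0|\mathcal L_+-\mathcal L_-|\le\sqrt{e^{4\delta}-1}\le\tfrac14 .
\end{equation}

For a long delay, $b$ is the only block of $v$, and $\zeta_b=\sigma_v$. So $r$ is a function of the observation $O$ consisting of $\Prev$ and the previewed labels in the subtree of $v$. Given $\sigma_v$, apply \eqref{eq:chi}, and then Lemma~\ref{lem:tree} to the active child if there is one. This gives $\E_0\mathcal L_\pm^2\le(1+p\gamma^2)^\tau e^{3\delta}\le e^{4\delta}$. The claim follows from \eqref{eq:posterior}.

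For a short delay, the preview meets block $b$ with probability at most $p\tau=\theta/4$. Let $O$ consist of $\Prev$, the signs $\zeta_{b'}$ of the other blocks of $v$, and the previewed labels at strict descendants of $v$. Since $\gamma=1$, each label at $v$ equals the sign of its block. So $r$ is a function of $O$ whenever the preview misses $b$. Given $\sigma_v$, the block signs are independent of each other and of the descendants. Hence $\E[\zeta_b\mid O]=\theta\,\E[\sigma_v\mid O]$. Moreover, by \eqref{eq:chi} and Lemma~\ref{lem:tree},
\[
        \E_0\mathcal L_\pm^2\le(1+\theta^2)^{\nu-1}e^{3\delta}\le e^{4\delta}.
\]
By \eqref{eq:posterior}, $\E[r\zeta_b]\le\theta/4+\theta/4$.
\end{proof}

\paragraph{Completing the proof.}
Consider a round $t$ in block $b$ of a node $v$, and set $r_t=0$ if $t$ is previewed. Because of the delay, $r_t$ is a function of the kind allowed in Lemma~\ref{lem:advantage}. Given $\mu$ and $\Prev$, it is also independent of $y_t$. Therefore
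\[
        \E[r_ty_t]=\E[r_t\mu_t]\le\bbP\{v\text{ is active}\}\cdot\gamma\theta/2 .
\]
The filler rounds have expected gain zero. There are exactly $dD$ active nodes, so the learner's expected gain is at most $\frac12dD\nu\tau\theta\gamma$. By \eqref{eq:comparator}, \eqref{eq:planted} and \eqref{eq:params}, its expected regret is at least
\[
        \tfrac12\big(1-p-\tfrac12\big)\,dD\nu\tau\theta\gamma\ \ge\ \frac{\delta}{40}\,dD\Delta=\Omega(d\Delta\Lambda).
\]

A learner with delay $\tau$ also has every smaller delay. So the lower bound in \eqref{eq:LS} holds for all $\tau$, and it supplies the term $\sqrt{dT}$. It also covers the case $\tau\le T/d<n^\star$. In that case $n^\star>\tau$ forces $\Delta=1/p$, and $\Lambda=O(1)$. Taking the harder of the two classes proves the theorem for all $\tau\le T/d$. For $\tau>T/d$, the bound for the delay $\tau'=\lfloor T/d\rfloor$ gives $\Omega(d\sqrt{\tau'/p})=\Omega(\sqrt{dT/p})$.\qed

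\section{Limited Switching}

We now prove Theorem~\ref{thm:switch}. Labels are immediate in this section. Repeated labels become hard again, because the learner cannot switch often enough to profit from all the previewed blocks.

\subsection{Proof of the Upper Bounds in Theorem~\ref{thm:switch}}

If $S<d$, use ERM. Otherwise take $\tau=\lceil T/S\rceil$. There are then at most $S$ blocks, and $S\le pT$ gives $\Delta=O(\sqrt{T/(p(S+d))})$.

Suppose first that $|\calH|\le2^d$. Apply Lemma~\ref{lem:experts}(a) with
\[
U=[T],\qquad g_t(h)=y_th(x_t),\qquad \pi=p/2,\qquad \beta=\min\{\sqrt{d/T},\,1/(2\Delta)\}.
\]
The classifier $\sum_hq_t(h)h$ is constant on each block. By Lemma~\ref{lem:coupling}, the regret is $O(\sqrt{dT}+d\Delta)$.

For a class of VC dimension at most $d$, modify Section~\ref{sec:upper} by dropping the fine levels and giving the middle level $n=A^2/p$. The requirements hold as before. Every level now uses rule (a), so the learner predicts with one fixed mixture of $\calF_K$ in each block. The same calculation gives regret $O(\sqrt{dT}+d\Delta\log(e+pT/d))$.\qed

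\subsection{Proof of the Lower Bound in Theorem~\ref{thm:switch}}

Let $\calH=\{\pm1\}^{[d]}$, and fix an integer $1\le\ell\le T/d$. Present the points $1,\ldots,d$ in turn, each for $n=\lfloor T/(d\ell)\rfloor$ blocks of $\ell$ rounds. All labels in block $b$ equal $\zeta_b$, where the $\zeta_b$ are independent uniform signs. Fill the remaining rounds with the point $d$ and independent uniform labels. Let $h(i)$ be the majority of the block signs at point $i$. The filler rounds give expected gain zero to $h$ and to the learner. By \eqref{eq:comparator} and Khintchine's inequality,
\begin{equation}\label{eq:majority}
\E\sum_{t\in\Real}y_th^\star(x_t)\ \ge\ (1-p)\,d\ell\sqrt{n/2}\ \ge\ 0.45\sqrt{dT\ell}.
\end{equation}
For $\ell=1$ the learner's expected gain is zero, which proves the term $\sqrt{dT}$.

For general $\ell$, condition on $\Prev$ and on the learner's randomness, and ignore blocks with no real round. Let $m_b\le\ell$ be the number of real rounds in block $b$, and let $a_b$ be the prediction in the first of them. The prediction changes inside at most $S$ blocks. So the learner's gain on the blocks is at most
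\[
        2\ell S+\sum_bm_ba_b\zeta_b .
\]
If the preview misses block $b$, then $a_b$ is independent of $\zeta_b$, and that term has mean zero.

At most $pT$ blocks meet the preview. Along these blocks, the sequence $(a_b)$ has at most $S+d$ constant runs, since it changes only when the classifier or the instance changes. For a given division into runs, the sum is maximized by values in $\{\pm1\}$. Sign sequences with at most $S+d$ runs form a class of VC dimension at most $S+d$. By \eqref{eq:rad} and the contraction principle, applied to the fixed weights $m_b\le\ell$, these blocks contribute $O(\ell\sqrt{(S+d)pT})$ in expectation. Since $S\le pT$, the term $2\ell S$ obeys the same bound. So the learner's expected gain is at most $C_1\ell\sqrt{(S+d)pT}$ for a universal $C_1\ge1$.

Now let
\[
        \ell_0=\frac{d}{25C_1^2\,p(S+d)}\ \le\ \frac1p\ \le\ \frac Td .
\]
If $\ell_0\ge1$, take $\ell=\lfloor\ell_0\rfloor$. The learner's expected gain is then at most $0.2\sqrt{dT\ell}$. By \eqref{eq:majority}, its regret is
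\[
        \Omega\big(\sqrt{dT\ell_0}\big)=\Omega\left(d\sqrt{\frac{T}{p(S+d)}}\right).
\]
If $\ell_0<1$, this bound follows from the term $\sqrt{dT}$.\qed

\begin{remark}[The preview labels are needed under delay]\label{rem:unlabeled}
Suppose that the preview shows only positions and instances, and that every label arrives with delay $\tau\le T/d$. Use the sequence above with $\ell=\tau$. Each prediction is independent of the sign of its block, so the learner's expected gain is zero. By \eqref{eq:majority}, the regret is $\Omega(\sqrt{dT\tau})$. This is the argument of \cite{WO02}.
\end{remark}

\end{document}
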